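\documentclass[conference,onecolumn,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\un}[1]{\|#1\|_{\mathrm{u}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{The Price of Nesting $\varepsilon$-Capacity-Achieving Inputs for the Amplitude-Constrained AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the additive white Gaussian noise (AWGN) channel with amplitude constraint $A$, let $K_\eps(A)$ be the fewest mass points with which an input comes within $\eps$ of capacity. We ask whether such inputs can be nested, so that a smaller gap or a higher signal-to-noise ratio is handled by adding points and changing probabilities, without moving any point. We determine the cost of nesting as $A\to\infty$.
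Suppose first that the amplitude is known, and that $\eps\to0$ with $\log(1/\eps)=o(A^{2/3})$. For every fixed $\gamma>1$, we find the exact first-order trade-off between the sizes of two nested constellations with gaps $\eps$ and $\eps^\gamma$. Nesting is asymptotically free if and only if $\gamma$ is a perfect square. We also find the exact overhead needed to serve all gaps between $\eps^\gamma$ and $\eps$. It equals $1/\log 2\approx1.44$ once $\gamma\ge4$.
When one sequence of normalized points has to serve all amplitudes with gap $A^{-\beta}$, there is a transition at $\beta=3$. For $0<\beta\le3$, the optimal worst-case overhead is again $1/\log2$, and one explicit sequence attains it. For $\beta>3$, the optimal worst-case size has order $A^{(\beta-1)/2}$, although order $A\sqrt{\log A}$ suffices for each amplitude separately.
\end{abstract}

\section{Introduction}
This paper concerns the real AWGN channel
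\begin{equation}
Y=X+Z,\qquad |X|\le A,
\end{equation}
in which the noise $Z\sim\mathcal N(0,1)$ is independent of the input. Its capacity is
\begin{equation}
C(A):=\max_{P_X:\ \supp(P_X)\subset[-A,A]} I(X;Y).
\end{equation}
The maximizer is unique \cite{Smith}, and we write $X^*$ and $Y^*$ for the optimal input and output. An input is $\eps$-capacity-achieving if $I(X;Y)\ge C(A)-\eps$. Barletta and Dytso \cite{BD} introduced the smallest support size $K_\eps(A)$ of such an input.

\subsection{Problem Formulation}
In the definition of $K_\eps(A)$, the mass points are chosen afresh for every pair $(A,\eps)$. There are natural settings in which they cannot be. An algorithm that builds a support one point at a time keeps its old points as the tolerance shrinks. A transmitter with a fixed peak level may store one ordered list of signal points and use a longer part of it when the noise is weaker. How many extra points does this cost?

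A \emph{constellation} is a finite set $S\subset[-1,1]$. It is \emph{$(A,\eps)$-good} if some input supported in $AS$ is $\eps$-capacity-achieving. Thus $K_\eps(A)$ is the size of a smallest good constellation. For a sequence $\bx=(x_1,x_2,\ldots)$ in $[-1,1]$, let
\begin{equation}
N_\eps(A;\bx):=\inf\big\{N:\ \{x_1,\ldots,x_N\}\text{ is $(A,\eps)$-good}\big\}.
\end{equation}
The probabilities may depend on $(A,\eps)$ and may be zero. We call $N_\eps(A;\bx)/K_\eps(A)$ the \emph{overhead}. We minimize it when $\bx$ has to serve two gaps, an interval of gaps, or all amplitudes.

\subsection{Literature Review}
Smith \cite{Smith} proved that $X^*$ has finitely many mass points. Their number was bounded above by $O(A^2)$ in \cite{DYPS}, and below by multiples of $A\sqrt{\log A}$ in \cite{WBD} and of $A^{4/3}$ in \cite{FBD}. Li \cite{Li} and Fan, Zou, Gao and Wang \cite{FZGW} showed that it is asymptotic to an explicit multiple of $A^{4/3}$, confirming the exponent predicted in \cite{AM}. We rely on the description of the optimal output in \cite{FBD,FZGW}.

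For near-optimal inputs, it was proved in \cite{BD} that $K_{A^{-\beta}}(A)=\Theta(A\sqrt{\log A})$ for $\beta\ge1$, using the approximation theory of Ma, Wu and Yang \cite{MWY}. Earlier, Zhang \cite[p.~91]{Zhang} found that the best equiprobable uniform grid has spacing asymptotic to $2\pi/\sqrt{\log A}$. These results treat each pair $(A,\eps)$ separately. The work closest to our question is that of Liu, Xu and Xu \cite{LXX}, who certify the loss from keeping one standard grid over a bounded range of amplitudes. They also give a quadratic upper bound on the cost of displacing the optimal mass points. They do not optimize the grid or let $A$ grow.

The question is analogous to successive refinement in source coding \cite{EC} and to the design of nested quadrature rules \cite{Patterson,Owen}. The constant $1/\log 2$ goes back to de Bruijn and Erd\H{o}s \cite{dBE}. They showed that the longest arc cut out by the first $N$ points of a sequence on a circle of length one is infinitely often at least $(1-o(1))/(N\log2)$, and that the sequence $\log_2(2i-1)\bmod1$ is optimal. We use their sequence and a variant of their counting argument. What has to be shown here is that mutual information is governed by such a covering problem, and where this ceases to be true.

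\subsection{Outline and Contributions}
Section~\ref{sec:tools} expresses the capacity loss in terms of the optimal output and shows how to localize a grid. It also states a new curvature bound at the second mass point of $X^*$, which is uniform in $A$ and is proved in Appendix~\ref{app}.

Section~\ref{sec:main} contains the three main theorems, followed by the constructions and the converses. Theorems~\ref{thm:two} and~\ref{thm:window} treat two gaps and an interval of gaps at a known amplitude, for $\eps\to0$ with $\log(1/\eps)=o(A^{2/3})$. Theorem~\ref{thm:univ} treats all amplitudes at once, for polynomial gaps.

Section~\ref{sec:concl} lists the cases that remain open.

\subsection{Notation}
Logarithms are natural unless a base is shown. We write $\varphi_v$ for the centered Gaussian density of variance $v$, $\varphi=\varphi_1$, $\lambda$ for Lebesgue measure, and $\sfD$ for relative entropy. The Fourier transform is $\hat\psi(\xi)=\int\psi(x)\rme^{-2\pi\rmi x\xi}\rmd x$. For a signed measure $\sigma$, let $\un{\sigma}:=\sup_x|\sigma|([x,x+1])$. Put $d(y):=\max\{|y|-A,0\}$.

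Limits are taken as $A\to\infty$. The symbol $c$ denotes a positive constant that may change between formulas, and $a\lesssim b$ means $a=O(b)$. Constants may depend on parameters that have been fixed, but never on $A$.

A gap $\eps=\eps(A)$ is \emph{admissible} if $\eps\to0$ and $\ell:=\log(1/\eps)=o(A^{2/3})$. Its fixed positive powers are then admissible too. To an admissible gap we attach
\begin{equation}
\kappa:=\frac{A}{\pi}\sqrt{\ell},\qquad
\Delta:=\frac{2A}{\kappa}=\frac{2\pi}{\sqrt\ell},\qquad
W:=\min\{\ell^2,\ A^{1/2}\ell^{3/4}\}.
\end{equation}
These will be the number of points, their spacing, and the width of the boundary layer. Note that $W=o(A)$ and $\ell=o(W^{2/3})$. Hence $\rme^{-cW^{2/3}}$ is \emph{negligible}, by which we mean $O(\eps^p)$ for every $p$.

\section{Tools and Preliminaries}\label{sec:tools}
Our inputs imitate $X^*$ near $\pm A$ and consist of grids elsewhere. This section provides the estimates needed to join these parts.

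\subsection{The Optimal Input}
We scale the optimal input so that its output density is close to one in the interior:
\begin{equation}
M:=\rme^{h(Y^*)},\qquad \mu:=MP_{X^*},\qquad f:=\varphi*\mu,\qquad g:=\varphi*\log f.
\end{equation}
A direct computation gives $g(x)=C(A)-\sfD(P_{Y|X=x}\|P_{Y^*})$. The following facts are known.

\begin{prop}\label{prop:known}
Let $A\ge1$.
\begin{enumerate}
\item (\cite{Smith}) The measure $\mu$ is symmetric, and its support is finite and contains $\pm A$. Moreover, $g\ge0$ on $[-A,A]$ and $g=0$ on $\supp(\mu)$.
\item (\cite[Lemmas 2 and 4]{FBD}) We have $2A\le M\le2A+\sqrt{2\pi\rme}$ and
\begin{equation}\label{eq:fbounds}
\exp\big(-2-\sqrt6\,d(y)-d(y)^2/2\big)\le f(y)\le\rme,\qquad y\in\mathbb R.
\end{equation}
\item (\cite[Lemma 3.1]{FZGW}) We have $\un{\mu}\lesssim1$, and $|f(y)-1|\lesssim\rme^{-c(A-|y|)^{2/3}}$ for $|y|\le A$.
\item (\cite[Theorem 1.3]{FZGW}) Let $\mu_A,f_A,g_A$ be the translates of $\mu,f,g$ for which the input interval is $[0,2A]$. Then $\mu_A$ converges vaguely to a measure $\mu_\infty$ with $\un{\mu_\infty}<\infty$, whose support is a sequence $0=a_0<a_1<\cdots\to\infty$. The functions $f_A$ and $g_A$ converge locally uniformly, with all derivatives, to $f_\infty=\varphi*\mu_\infty$ and $g_\infty=\varphi*\log f_\infty$. Moreover, $g_\infty\ge0$ on $[0,\infty)$, $g_\infty(a_i)=0$ for all $i$, and $g_\infty'(0)>0$.
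\end{enumerate}
\end{prop}

We need the flatness in Property 3) at a slightly smaller noise variance.

\begin{lem}\label{lem:flat}
For $|y|\le A$ and $v\in[1/2,1]$,
\begin{equation}
|g(y)|+|g''(y)|+|\varphi_v*\mu(y)-1|\lesssim\rme^{-c(A-|y|)^{2/3}}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:fbounds}, $|\log f|\lesssim|f-1|$ on $[-A,A]$, and $|\log f(u)|\lesssim1+(u-y)^2$ for all $u$. Splitting each convolution at distance $(A-|y|)/2$ from $y$ gives the bound for $g$ and for $g''=\varphi''*\log f$. It also gives the bound for $F(v):=\varphi_v*\mu(y)-1$ when $v\in[1,3]$, since then $F(v)=\varphi_{v-1}*(f-1)(y)$.

On the complex disk $|v-2|<7/4$ we have $|v|\ge1/4$ and $\operatorname{Re}(1/v)\ge4/15$. Since $\un\mu\lesssim1$, the function $F$ is holomorphic and bounded there by an absolute constant. Slit the disk along $[1,3]$. The harmonic measure of the slit is bounded below on $[1/2,1)$, so the two-constants theorem gives the claim with a smaller $c$.
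\end{proof}

\subsection{Capacity Loss via $\chi^2$}
For a signed measure $\sigma$ on $[-A,A]$, put $\|\sigma\|_f^2:=\int(\varphi*\sigma)^2/f$. The identity below is the classical one of Tops{\o}e \cite{Topsoe}.

\begin{lem}\label{lem:loss}
Every input on $[-A,A]$ satisfies
\begin{equation}\label{eq:loss}
C(A)-I(X;Y)=\int g\,\rmd P_X+\sfD(P_Y\|P_{Y^*}).
\end{equation}
If $\nu$ is a finite positive measure on $[-A,A]$ with $\cE:=\int g\,\rmd\nu+\|\nu-\mu\|_f^2\le M/4$, then the input proportional to $\nu$ is within $2\cE/A$ of capacity.
\end{lem}
\begin{proof}
For \eqref{eq:loss}, average $g(x)=C(A)-\sfD(P_{Y|X=x}\|P_{Y^*})$ over $P_X$. Now let $M'$ be the mass of $\nu$. By Cauchy--Schwarz, $(M'-M)^2\le M\cE$, so $M'\ge M/2$. The relative entropy is at most the $\chi^2$-divergence, which is the variance of $\rmd P_Y/\rmd P_{Y^*}$ under $P_{Y^*}$. This variance is at most the mean square deviation from $M/M'$, which equals $M\|\nu-\mu\|_f^2/M'^2$. Hence the loss is at most $4\cE/M\le 2\cE/A$.
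\end{proof}

In the other direction, \eqref{eq:loss} and Pinsker's inequality show that if $P_X$ is $\eps$-capacity-achieving, then $\nu=MP_X$ satisfies
\begin{equation}\label{eq:stab}
\int g\,\rmd\nu\le M\eps,\qquad \|\varphi*(\nu-\mu)\|_1\le M\sqrt{2\eps}.
\end{equation}

\subsection{Localized Grids}
Let $\eps$ be admissible. Fix $v\in[1/2,1)$ and put $\tau=v/(1-v)$. For an interval $J$, define
\begin{equation}
J^+:=J+[-W,W],\qquad \chi_J:=\one_{J^+}\cdot(\varphi_\tau*\one_J).
\end{equation}
Gaussian weights were commuted with the channel in \cite{FBD,FZGW}. The following elementary form of that idea is enough for us.

\begin{lem}[Localization]\label{lem:local}
If $\un\sigma\lesssim1$, then
\begin{equation}
\|\varphi*(\chi_J\sigma)\|_\infty\le\sup_{J^+}|\varphi_v*\sigma|+O(\rme^{-cW^2}).
\end{equation}
\end{lem}
\begin{proof}
The weights $\chi_J$ and $\varphi_\tau*\one_J$ differ uniformly by $O(\rme^{-cW^2})$, so we may use the latter. Completing the square gives
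\[
\varphi*\big((\varphi_\tau*\one_J)\sigma\big)(y)
=\int_J\varphi_{1+\tau}(y-z)\,(\varphi_v*\sigma)\big(z+v(y-z)\big)\,\rmd z.
\]
If $|y-z|\le W$, the argument of $\varphi_v*\sigma$ lies in $J^+$. The other values of $z$ contribute $O(\rme^{-cW^2})$.
\end{proof}

We will localize two kinds of grid. In the second, the spacing decreases slowly and the masses decrease with it.

\begin{lem}[Flat grids]\label{lem:grids}
Fix $s>1$ with $vs^2>1$, and put $\rho=s/\Delta$ and $a=2A/\log2$. The measures
\begin{equation}
\Gamma_{\rm unif}:=\frac1\rho\sum_{j\in\mathbb Z}\delta_{j/\rho},\qquad
\Gamma_{\log}:=\sum_{j\in\mathbb N,\ j\ge a}\frac aj\,\delta_{a\log j}
\end{equation}
satisfy $\un\Gamma\le2$ for large $A$. Moreover, $\varphi_v*\Gamma-1=o(\sqrt\eps)$, uniformly on $\mathbb R$ for $\Gamma_{\rm unif}$ and uniformly on $[a\log(a\rho),\infty)$ for $\Gamma_{\log}$.
\end{lem}
\begin{proof}
Each atom has mass at most one, and at most its distance to the preceding atom. This gives $\un\Gamma\le2$. By Poisson summation,
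\[
|\varphi_v*\Gamma_{\rm unif}-1|\le2\sum_{k\ge1}\rme^{-2\pi^2vk^2\rho^2}\lesssim\eps^{vs^2/2}.
\]

For $\Gamma_{\log}$, let $y\ge a\log(a\rho)$ and $u_0=\rme^{y/a}\ge a\rho$. Restoring the terms with $1\le j<a$ changes $\varphi_v*\Gamma_{\log}(y)$ by at most $a^2\varphi_v(a\log\rho)$, which is negligible. The function $u\mapsto(a/u)\varphi_v(y-a\log u)$, extended by zero to $u\le0$, is a lognormal density and a Schwartz function. Poisson summation therefore gives
\[
\sum_{j\ge1}\frac aj\varphi_v(y-a\log j)-1
=2\operatorname{Re}\sum_{k\ge1}\int\varphi_v(z)\exp\big(2\pi\rmi ku_0\rme^{z/a}\big)\rmd z.
\]
The exponential factor has modulus at most one for $0\le\operatorname{Im}z\le\pi a$. We may thus move the contour to $\operatorname{Im}z=\eta:=2\pi v\rho$, where $\eta=o(a)$ and $\eta^2/v=vs^2\ell$. Summing over $k$, the right side is at most
\[
2\eps^{-vs^2/2}\int\frac{\varphi_v(z)}{\rme^{V(z)}-1}\,\rmd z,\qquad
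V(z):=2\pi u_0\rme^{z/a}\sin\frac\eta a\ge(1-o(1))\,vs^2\ell\,\rme^{z/a},
\]
in absolute value. The range $z\ge-\sqrt a$ contributes at most $\eps^{vs^2-o(1)}$ to the integral. For $z<-\sqrt a$, we use $(\rme^V-1)^{-1}\le1/V\le\rme^{-z/a}$ and obtain the negligible amount $O(\rme^{-ca})$. The total error is at most $\eps^{vs^2/2-o(1)}=o(\sqrt\eps)$.
\end{proof}

\subsection{The Second Mass Point}
Let $-A+b_A$ be the second smallest mass point of $X^*$. By \eqref{eq:loss}, the growth of $g$ near this point is a cost that every input pays for missing it. For each fixed $A$, the curvature of $g$ at nonzero interior mass points is known to be positive \cite[Lemma 2.1]{FZGW}. We need it to stay away from zero as $A\to\infty$.

\begin{prop}\label{prop:second}
For large $A$, the function $A\mapsto b_A$ is continuous, and it converges to a limit $b>0$. There is a constant $c_0>0$ such that, for all large $A$,
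\begin{equation}
\mu(\{-A+b_A\})\ge c_0,\qquad g(-A+b_A+u)\ge c_0u^2\quad\text{for }|u|\le c_0.
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Some Basic Properties}
We first record a crude bound on the overhead, and the benchmark against which the overhead is measured.

\begin{thm}\label{thm:basic}
\begin{enumerate}
\item For every $A>0$ there is a sequence $\bx$, depending on $A$, such that $K_\eps(A)\le N_\eps(A;\bx)<4K_\eps(A)$ for all $\eps>0$.
\item For every admissible gap, $K_\eps(A)\sim\kappa=\frac A\pi\sqrt{\log(1/\eps)}$.
\end{enumerate}
\end{thm}
\begin{proof}
By compactness, there is a best input with at most $2^i$ mass points for each $i\ge0$. List their normalized supports one after another. If $2^{i-1}<K_\eps(A)\le2^i$, then the first $2^{i+1}-1$ points form a good constellation. This proves 1). The two halves of 2) follow from Corollary~\ref{cor:piece} and Theorem~\ref{thm:cover} below.
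\end{proof}

\subsection{The Price of Nesting}
By Theorem~\ref{thm:basic}, the gap $\eps^{t^2}$ needs asymptotically $t$ times as many points as the gap $\eps$. Call $(r_1,r_2)$ \emph{achievable} if there are constellations $S_1\subset S_2$, depending on $A$, such that $S_1$ is $(A,\eps)$-good, $S_2$ is $(A,\eps^{t^2})$-good, and
\[
\limsup_{A\to\infty}\frac{|S_1|}{K_\eps(A)}\le r_1,\qquad
\limsup_{A\to\infty}\frac{|S_2|}{K_{\eps^{t^2}}(A)}\le r_2.
\]

\begin{thm}[Two gaps]\label{thm:two}
Let $\eps$ be admissible. Fix $t>1$, and put $n=\lfloor t\rfloor$ and $\alpha=t-n$. Then $(r_1,r_2)$ is achievable if and only if
\begin{equation}\label{eq:region}
r_1\ge1,\qquad r_2\ge1,\qquad n(1-\alpha)\,r_1+\alpha t\,r_2\ge t.
\end{equation}
\end{thm}

\begin{thm}[An interval of gaps]\label{thm:window}
Let $\eps$ be admissible. Fix $t>1$ and put $R=\min\{t,2\}$. Then
\begin{equation}\label{eq:window}
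\lim_{A\to\infty}\ \inf_{\bx}\ \sup_{\eps^{t^2}\le\eps'\le\eps}\ \frac{N_{\eps'}(A;\bx)}{K_{\eps'}(A)}
=\Lambda:=\frac1{\log R+2/R-1}.
\end{equation}
\end{thm}

In these two theorems the points may depend on $A$. In the next one they may not.

\begin{thm}[All amplitudes]\label{thm:univ}
\leavevmode
\begin{itemize}
\item \emph{Gaps down to $A^{-3}$.} For $0<\beta\le3$,
\begin{equation}\label{eq:univ1}
\min_{\bx}\ \limsup_{A\to\infty}\frac{N_{A^{-\beta}}(A;\bx)}{K_{A^{-\beta}}(A)}=\frac1{\log2}.
\end{equation}
One explicit sequence attains the minimum for all these $\beta$.
\item \emph{Smaller polynomial gaps.} For $\beta>3$,
\begin{equation}\label{eq:univ2}
0<\inf_{\bx}\ \limsup_{A\to\infty}\frac{N_{A^{-\beta}}(A;\bx)}{A^{(\beta-1)/2}}<\infty.
\end{equation}
\end{itemize}
\end{thm}

These statements have several consequences.
\begin{itemize}
\item The smallest common overhead $r_1=r_2$ in \eqref{eq:region} is $(n+\alpha)/(n+\alpha^2)$. It equals one exactly when $t$ is an integer. Thus the pairs $(\eps,\eps^4)$ and $(\eps,\eps^9)$ can be nested at no first-order cost. The most expensive pair is $(\eps,\eps^2)$, with overhead $(1+\sqrt2)/2$.
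\item The overhead in \eqref{eq:window} stops growing at $t=2$. An algorithm that only appends points uses asymptotically at least $44\%$ more points than necessary at some tolerance between $\eps^4$ and $\eps$, however it chooses the probabilities.
\item The order of $K_{A^{-\beta}}(A)$ does not depend on $\beta$. The transition at $\beta=3$ is therefore caused by nesting across amplitudes. Its source is the second mass point, whose normalized position moves with $A$ and has to be tracked.
\item The range of admissible gaps ends where $\kappa$ reaches $A^{4/3}$, the order of the support size of $X^*$.
\end{itemize}

\subsection{Achievability}
Define the bulk, the boundary layer, and the boundary part of $\mu$ by
\begin{equation}
J_0:=[-A+2W,A-2W],\qquad B:=\{x: A-3W\le|x|\le A\},\qquad \mu_\partial:=\one_B(1-\chi_{J_0})\mu.
\end{equation}
The measure $\mu_\partial$ has mass $O(W)$, and $\int g\,\rmd\mu_\partial=0$. All our constructions are instances of the following bound.

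\begin{thm}[Achievability bound]\label{thm:glue}
Let $\eps$ be admissible and fix $v\in[1/2,1)$. Partition $J_0$ into a bounded number of intervals $J_i$, $i\ge1$. Let $\Gamma_i$ be positive measures with $\un{\Gamma_i}\lesssim1$ and $\sup_{J_i^+}|\varphi_v*\Gamma_i-1|=o(\sqrt\eps)$. Let $\nu_\partial$ be a finite positive measure on $[-A,A]$ with
\begin{equation}
\cE_\partial:=\int g\,\rmd\nu_\partial+\|\nu_\partial-\mu_\partial\|_f^2=o(A).
\end{equation}
Then the input proportional to $\nu:=\nu_\partial+\sum_{i\ge1}\chi_{J_i}\Gamma_i$ is within $4\cE_\partial/A+o(\eps)$ of capacity.
\end{thm}
\begin{proof}
Write $\nu-\mu=(\nu_\partial-\mu_\partial)+\sigma$, where
\[
\sigma=\sum_{i\ge1}\chi_{J_i}(\Gamma_i-\lambda)-\chi_{J_0}(\mu-\lambda)
+\Big(\sum_{i\ge1}\chi_{J_i}-\chi_{J_0}\Big)\lambda-\one_{B^c}(1-\chi_{J_0})\mu.
\]
After convolution with $\varphi$, the first term is uniformly $o(\sqrt\eps)$ by Lemma~\ref{lem:local}. The second is negligible by Lemmas~\ref{lem:flat} and~\ref{lem:local}. In the last two terms the weights are $O(\rme^{-cW^2})$ on the supports of the measures. Hence $\|\varphi*\sigma\|_\infty=o(\sqrt\eps)$.

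The measure $\sigma$ is supported in $[-A+W,A-W]$ and $\un\sigma\lesssim1$. So $|\varphi*\sigma(y)|\lesssim\rme^{-(W+d(y))^2/2}$ for $|y|>A$, and \eqref{eq:fbounds} gives
\[
\|\sigma\|_f^2\lesssim A\|\varphi*\sigma\|_\infty^2+\rme^{-W^2}=o(A\eps).
\]
By Lemma~\ref{lem:flat}, $\int g\,\rmd(\nu-\nu_\partial)\lesssim A\rme^{-cW^{2/3}}=o(A\eps)$. Thus $\cE\le2\cE_\partial+o(A\eps)$, and Lemma~\ref{lem:loss} applies.
\end{proof}

When $A$ is known, the boundary layer needs few points. We compress it by local moment matching, as in \cite{MWY}.

\begin{cor}\label{cor:piece}
Let $\eps$ be admissible. Fix a partition of $[-1,1]$ into finitely many intervals $H_i$, and numbers $s_i>1$. Then $\bigcup_i\big(H_i\cap\frac2{s_i\kappa}\mathbb Z\big)$ can be made $(A,\eps)$-good by adding $o(\kappa)$ points. In particular, $K_\eps(A)\le(1+o(1))\kappa$.
\end{cor}
\begin{proof}
Choose $v$ with $vs_i^2>1$ for all $i$. Let $J_i=J_0\cap AH_i$, and let $\Gamma_i$ be the uniform grid of Lemma~\ref{lem:grids} with $s=s_i$. Passing from $J_i$ to $J_i^+$ adds $O(W/\Delta)=o(\kappa)$ points.

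Cut $B$ into $O(W/\sqrt\ell)$ intervals of length at most $\sqrt\ell$, and put $r=\lceil\rme^2\ell\rceil$. On each interval, Carath\'eodory's theorem replaces $\mu_\partial$ by a positive measure with at most $r$ atoms and the same moments of orders $0,\ldots,r-1$. The resulting measure $\nu_\partial$ has $O(W\sqrt\ell)=o(\kappa)$ atoms. Since $\ell^{r/2}/\sqrt{r!}\le(\rme\ell/r)^{r/2}\le\eps^3$, Taylor's theorem gives, for smooth $F$,
\[
\Big|\int F\,\rmd(\nu_\partial-\mu_\partial)\Big|\lesssim W\eps^3\sup_B\frac{|F^{(r)}|}{\sqrt{r!}}.
\]
Cram\'er's inequality for Hermite polynomials yields $|\varphi^{(r)}(x)|\le\sqrt{r!}\,\rme^{-x^2/4}$. With \eqref{eq:fbounds}, it also yields $|g^{(r)}|\lesssim\sqrt{r!}$ on $[-A,A]$. Therefore
\[
\int g\,\rmd\nu_\partial\lesssim W\eps^3,\qquad
|\varphi*(\nu_\partial-\mu_\partial)(y)|\lesssim W\min\big\{\eps^3\rme^{-d(y)^2/4},\ \rme^{-d(y)^2/2}\big\},
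\]
where the last entry uses only the total mass. The square of the minimum is at most $\eps^3\rme^{-3d(y)^2/4}$. By \eqref{eq:fbounds}, $\cE_\partial\lesssim AW^2\eps^3=o(A\eps)$, and Theorem~\ref{thm:glue} applies. For the last claim, take one interval and let $s_1\downarrow1$.
\end{proof}

Two of these grids are nested when the ratio of their densities is an integer. Different parts of $[-1,1]$ may be refined at different stages, and we describe this choice by a random vector.

\begin{cor}\label{cor:chain}
Let $\eps$ be admissible, and fix $\delta>0$ and $1=t_0<\cdots<t_m$. Let $(U_0,\ldots,U_m)$ be a bounded random vector with $U_j\ge t_j$ and $U_{j+1}/U_j\in\mathbb N$. For large $A$, there are constellations $S_0\subset\cdots\subset S_m$ such that $S_j$ is $(A,\eps^{t_j^2})$-good and $|S_j|\le(1+\delta)\bbE[U_j]\,\kappa$.
\end{cor}
\begin{proof}
Multiply the vector by the factor in $(1,1+\delta/2]$ that moves $U_0$ to the next power of $1+\delta/2$. The new vector takes finitely many values $(u_0,\ldots,u_m)$, and $u_j>t_j$. Give each value a subinterval of $[-1,1]$ whose length is twice its probability, and at stage $j$ use the grid $\frac2{u_j\kappa}\mathbb Z$ there. These sets are nested. The parameter $\kappa$ of the gap $\eps^{t_j^2}$ is $t_j\kappa$, so Corollary~\ref{cor:piece} makes stage $j$ good with $o(\kappa)$ extra points. We keep these points at all later stages.
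\end{proof}

\paragraph*{Achievability for Theorem~\ref{thm:two}}
Apply Corollary~\ref{cor:chain} to a vector with the two values $(t/n,t)$ and $(1,n+1)$, and let $\delta\to0$ slowly. This achieves the segment from $(r_1,r_2)=(t/n,1)$ to $(1,(n+1)/t)$. Every point of \eqref{eq:region} dominates a point of this segment.

\paragraph*{Achievability for Theorem~\ref{thm:window}}
Let $U$ have density $\Lambda/u$ on $[1,R)$ and an atom of mass $\Lambda(2/R-1)$ at $R$. The total mass is one by the definition of $\Lambda$, and $\bbE[U]=\Lambda$. Let $U(u)$ be the smallest of $U,2U,4U,\ldots$ that is at least $u$. For $1\le u\le R$,
\begin{equation}\label{eq:mean}
\bbE[U(u)]=\bbE[U]+\bbE\big[U\one_{\{U<u\}}\big]=\Lambda u.
\end{equation}
If $R=2$, then $U<2$ almost surely, so $U(2u)=2U(u)$ for $u\ge1$. Hence \eqref{eq:mean} holds on $[1,t]$ in all cases.

Apply Corollary~\ref{cor:chain} with $t_j=t^{j/m}$ and $U_j=U(t_j)$, and list $S_0,S_1\setminus S_0,\ldots$ in order. If $\eps^{t_j^2}\le\eps'\le\eps^{t_{j-1}^2}$, then $N_{\eps'}(A;\bx)\le(1+\delta)\Lambda t_j\kappa$ and $K_{\eps'}(A)\ge(1-o(1))t_{j-1}\kappa$. The overhead is thus at most $(1+\delta)t^{1/m}\Lambda+o(1)$. Now let $\delta\to0$ and $m\to\infty$.

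\paragraph*{Achievability for Theorem~\ref{thm:univ}}
Let $\eps=A^{-\beta}$, so that $W=O(\log^2A)$. Fix $s>1$ and $v$ with $vs^2>1$.

\emph{The bulk.} Put $\omega(j):=2(\log_2j-\lfloor\log_2j\rfloor)-1$. The de Bruijn--Erd\H{o}s sequence is $\omega(1),\omega(3),\omega(5),\ldots$. Since $\omega(2j)=\omega(j)$, its first $N$ terms form the set $\{\omega(j):j\le2N\}$.

Let $\Gamma^{(i)}$ be $\Gamma_{\log}$ translated by $-(2i+1)A$. Its atoms in $(-A,A)$ are the points $A\omega(j)$ with $2^i<j<2^{i+1}$. With $a$ and $\rho$ as in Lemma~\ref{lem:grids}, set
\[
Q:=a\rho=\frac{s\kappa}{\log2},\qquad q:=\lfloor\log_2Q\rfloor,\qquad y_0:=a\log Q-(2q+1)A\in[-A,A).
\]
The estimate of Lemma~\ref{lem:grids} holds for $\Gamma^{(q)}$ on $[y_0,\infty)$, and for $\Gamma^{(q+1)}$ on $[y_0-2A,\infty)\supset[-A,\infty)$. We may therefore use Theorem~\ref{thm:glue} with $\Gamma^{(q)}$ on $J_1=J_0\cap[y_0+W,\infty)$ and $\Gamma^{(q+1)}$ on $J_2=J_0\setminus J_1$. The first piece uses indices $j<2^{q+1}\le2Q$. The second lies to the left of $y_0+2W$, so it uses indices $j\le2Q\rme^{2W/a}$. The bulk thus needs only the first
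\begin{equation}\label{eq:N0}
N_0:=\lceil Q\rme^{2W/a}\rceil\sim\frac{s\kappa}{\log2}
\end{equation}
terms of the de Bruijn--Erd\H{o}s sequence.

\emph{The boundary.} For integers $k\ge1$ and $m\ge2^k$, let
\[
G_k(m):=\big\{\pm\big(1-2^{-k}(m/j-1)\big):\ 1\le j\le m\big\}\cap[-1,1].
\]
Suppose that $2^k\le A<2^{k+1}$. The points of $AG_k(m)$ lie at distances $z_j=A2^{-k}(m/j-1)$ from the endpoints. An atom of $\mu_\partial$ at distance $z\le3W$ from an endpoint satisfies $z_j\le z\le z_{j-1}$ for some $j\ge2$. Since $m/j\le1+z$,
\[
z_{j-1}-z_j\le\frac{4m}{j^2}\le\frac{4(1+z)^2}m,
\]
which is less than one for large $A$. Define $\nu_\partial$ by splitting each atom between its two neighbors so that its mass and mean are preserved. Per unit mass, this changes the integral of $F$ by at most $(z_{j-1}-z_j)^2$ times the maximum of $|F''|$ between the neighbors.

For $F=g$, Lemma~\ref{lem:flat} and $\un\mu\lesssim1$ give $\int g\,\rmd\nu_\partial\lesssim m^{-2}\sum_{z\ge0}(1+z)^4\rme^{-cz^{2/3}}\lesssim m^{-2}$. For $F=\varphi(y-\cdot)$, we obtain
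\[
|\varphi*(\nu_\partial-\mu_\partial)(y)|\lesssim W^5m^{-2}\rme^{-\dist(y,B')^2/3},\qquad B':=\{x:A-3W-1\le|x|\le A\}.
\]
By \eqref{eq:fbounds}, $\|\nu_\partial-\mu_\partial\|_f^2\lesssim W^{11}m^{-4}=o(m^{-2})$. Consequently, uniformly in $m\ge2^k$,
\begin{equation}\label{eq:bdry}
\cE_\partial\lesssim m^{-2}.
\end{equation}

\emph{The sequence for $\beta\le3$.} Let $m_k=\lceil k^{1/4}2^k\rceil$. For each $k\ge1$, insert $G_k(m_k)$ after term number $\lceil k^{1/3}2^k\rceil$ of the de Bruijn--Erd\H{o}s sequence. The result $\bx$ depends on neither $\beta$ nor $s$. Let $2^k\le A<2^{k+1}$, and consider the prefix of $\bx$ that ends with the $N_0$-th original term. Since $N_0=\Theta(2^k\sqrt k)$, this prefix contains $G_k(m_k)$ for large $A$. By \eqref{eq:bdry}, $\cE_\partial=o(A^{-2})=o(A\eps)$, so the prefix is good.

If $G_{k'}(m_{k'})$ is the last inserted block in the prefix, then $k'\ge k$ and $k'^{1/3}2^{k'}\le N_0$. The number of inserted points is therefore $O(k'^{1/4}2^{k'})=o(N_0)$. By \eqref{eq:N0}, the upper limit in \eqref{eq:univ1} is at most $s/\log2$ for every $s>1$.

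\emph{The sequence for $\beta>3$.} Let $m_k=\lceil D2^{k(\beta-1)/2}\rceil$, and insert $G_k(m_k)$ after term number $k2^k$. By \eqref{eq:bdry}, a large constant $D$ ensures $4\cE_\partial/A\le\eps/2$ for $2^k\le A<2^{k+1}$ and large $k$. Since $k2^k\ge N_0$ for large $k$, the prefix that ends with $G_k(m_k)$ is good. Its length is $O(A^{(\beta-1)/2})$.

\subsection{Converse}
The \emph{holes} of a constellation $S$ are the components of $(-1,1)\setminus S$. The next theorem says that a good constellation covers almost all of the interval at the spacing $2/\kappa$. Its proof uses a bandlimited test function of the type studied by Logan \cite{Logan}. A function of the same form, without the sharp radius, is applied to $X^*$ in \cite[Lemma 3.1]{FZGW}.

\begin{thm}[Covering bound]\label{thm:cover}
Let $\eps$ be admissible and fix $\theta>1$. Uniformly over $(A,\eps)$-good constellations, the holes longer than $2\theta/\kappa$ have total length $o(1)$. In particular, $K_\eps(A)\ge(1-o(1))\kappa$.
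\end{thm}
\begin{proof}
Fix $\theta'\in(1,\theta)$. Choose a real even $\hat\zeta\in C_c^\infty(-\frac12,\frac12)$ close to $\cos\pi\xi$ in the Sobolev space $H^1(-\frac12,\frac12)$. By Plancherel's theorem, $\int x^2\zeta^2/\int\zeta^2$ is then close to $1/4$, so we may assume that it is less than $\theta'^2/4$. A positive multiple $\psi$ of $(\theta'^2/4-x^2)\zeta(x)^2$ is thus a Schwartz function with
\[
\int\psi=1,\qquad \psi(x)\le0\ \text{ for }|x|\ge\theta'/2,\qquad \supp(\hat\psi)\subset[-\xi_0,\xi_0]\ \text{ for some }\xi_0<1.
\]
Put $\psi_\Delta(x)=\psi(x/\Delta)/\Delta$. Then $\psi_\Delta=\varphi*\Psi$, where $\hat\Psi(\xi)=\hat\psi(\Delta\xi)\rme^{2\pi^2\xi^2}$, and
\begin{equation}\label{eq:deconv}
\|\Psi\|_1\lesssim\|\hat\Psi\|_1+\|\hat\Psi''\|_1\lesssim\ell^{3/2}\eps^{-\xi_0^2/2}=o(\eps^{-1/2}).
\end{equation}

We claim that $\psi_\Delta*\mu(y)\to1$ uniformly for $|y|\le A-4W$. Take $v=1/2$, and split $\mu-\lambda$ with the weights $\chi_{J_0}$ and $1-\chi_{J_0}$. The contribution of the first part is negligible by \eqref{eq:deconv} and Lemmas~\ref{lem:flat} and~\ref{lem:local}. Within distance $W$ of $y$, we have $1-\chi_{J_0}\lesssim\rme^{-cW^2}$, which contributes $O(\rme^{-cW^2}/\Delta)$. Beyond that distance, the bound $|\psi_\Delta(u)|\lesssim\Delta/u^2$ gives $O(\Delta/W)$. This proves the claim.

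Now let $\nu=MP_X$, where $P_X$ is $\eps$-capacity-achieving and supported in $AS$. Let $E$ be the set of $y\in[-A,A]$ with $\dist(y,AS)\ge\theta'\Delta/2$. On $E$ we have $\psi_\Delta*\nu\le0$. Hence, for large $A$,
\begin{align}
\lambda(E)&\le8W+2\|\psi_\Delta*(\nu-\mu)\|_1\label{eq:E1}\\
&\le8W+2\|\Psi\|_1M\sqrt{2\eps}=o(A),\label{eq:E2}
\end{align}
where \eqref{eq:E1} uses the claim, and \eqref{eq:E2} uses \eqref{eq:stab} and \eqref{eq:deconv}. After scaling by $A$, a hole longer than $2\theta/\kappa$ is longer than $\theta\Delta$, so at least a fraction $1-\theta'/\theta$ of it lies in $E$. This proves the first statement. The second follows from $(|S|+1)\,2\theta/\kappa\ge2-o(1)$ by letting $\theta\downarrow1$.
\end{proof}

In the next two arguments, lengths are measured in units of $2\theta/\kappa$. The interval $[-1,1]$ then has length $\kappa/\theta$. In an $(A,\eps^{t^2})$-good constellation, the holes longer than $1/t$ have total length $o(\kappa)$.

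\paragraph*{Converse for Theorem~\ref{thm:two}}
Clearly $r_1,r_2\ge1$. Suppose that $S_2$ divides the $i$-th hole of $S_1$ into $m_i$ holes. Remove the holes of $S_1$ longer than $1$ and the holes of $S_2$ longer than $1/t$. What remains of the $i$-th hole has length at most $\min\{1,m_i/t\}$. For every integer $m$ we have $\min\{t,m\}\le n(1-\alpha)+\alpha m$, as one checks separately for $m\le n$ and $m\ge n+1$. Therefore
\[
\frac{t\kappa}\theta-o(\kappa)\le\sum_i\min\{t,m_i\}\le n(1-\alpha)(|S_1|+1)+\alpha(|S_2|+1).
\]
Divide by $\kappa$, use Theorem~\ref{thm:basic}, and let $\theta\downarrow1$ to obtain \eqref{eq:region}.

\paragraph*{Converse for Theorem~\ref{thm:window} and for \eqref{eq:univ1}}
Fix $R\in(1,2]$, $L>0$ and $m\in\mathbb N$, and put $t_j=R^{j/m}$. Let $S_j$ consist of the first $\lfloor Lt_j\kappa\rfloor$ terms of a sequence, and let $n_j$ be its number of holes. Suppose that, along some amplitudes tending to infinity,
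\begin{equation}\label{eq:fine}
\text{the holes of $S_j$ longer than $1/t_j$ have total length $o(\kappa)$},\qquad 0\le j\le m.
\end{equation}
For a hole $H$ of $S_0$, let $j(H)$ be the last index for which $H$ is still a hole of $S_j$. Except for holes of total length $o(\kappa)$, the length of $H$ is at most
\[
\frac1{t_{j(H)}}=\frac1R+\sum_{j>j(H)}\Big(\frac1{t_{j-1}}-\frac1{t_j}\Big).
\]
At most $n_j-n_0$ holes have $j(H)<j$. Summing over $H$ gives
\begin{align}
\frac\kappa\theta-o(\kappa)
&\le\frac{n_0}R+\sum_{j=1}^m\Big(\frac1{t_{j-1}}-\frac1{t_j}\Big)(n_j-n_0)\nonumber\\
&=\Big(\frac2R-1\Big)n_0+\sum_{j=1}^m\Big(\frac1{t_{j-1}}-\frac1{t_j}\Big)n_j\nonumber\\
&\le L\kappa\Big(\frac2R-1+m(R^{1/m}-1)\Big)+O(1),\label{eq:count}
\end{align}
where \eqref{eq:count} uses $R\le2$ and $n_j\le Lt_j\kappa+1$. If \eqref{eq:fine} holds for all $m$ and all $\theta>1$, it follows that $L\ge(\log R+2/R-1)^{-1}$.

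For Theorem~\ref{thm:window}, let $L$ exceed the lower limit of the minimax overhead in \eqref{eq:window}. Along a subsequence of amplitudes, there are sequences for which every $S_j$ is $(A,\eps^{t_j^2})$-good. Theorem~\ref{thm:cover} gives \eqref{eq:fine}, and so $L\ge\Lambda$.

For \eqref{eq:univ1}, take $R=2$ and let $L$ exceed the upper limit for a given $\bx$. For large $A$, the set $S_j$ is $(t_jA,(t_jA)^{-\beta})$-good. The parameter $\kappa$ of this pair is $(1+o(1))t_j\kappa$, so Theorem~\ref{thm:cover} again gives \eqref{eq:fine}. Hence $L\ge1/\log2$.

\paragraph*{Converse for \eqref{eq:univ2}}
Let $\beta>3$ and $\eps=A^{-\beta}$. Let $S$ be $(A,\eps)$-good, let $\nu=MP_X$ come from a corresponding input, and put $y_A=-A+b_A$. We first show that $\nu$ has mass near $y_A$.

Choose an even $\hat\zeta\in C_c^\infty(\mathbb R)$ with $\hat\zeta\ge0$ and $\zeta(0)=1$, so that $|\zeta|\le1$. Let $\psi(u)=(1-u^2/c_0^2)\zeta(u/\delta)^2$, with $c_0$ from Proposition~\ref{prop:second}. Then $\psi(0)=1$, and $0\le\psi\le1$ on $[-c_0,c_0]$. Outside this interval, $\psi\le0$ and $|\psi(u)|\lesssim\delta^4u^{-2}$ uniformly in $\delta$. Since $\un\mu\lesssim1$, a small fixed $\delta$ gives $\psi*\mu(y_A)\ge3c_0/4$ for all large $A$.

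As $\hat\psi$ has compact support, $\psi$ is the convolution of $\varphi$ with a fixed bounded function. By \eqref{eq:stab}, $|\psi*(\nu-\mu)|\lesssim A\sqrt\eps\to0$. Thus, for large $A$,
\[
\nu([y_A-c_0,y_A+c_0])\ge\psi*\nu(y_A)\ge c_0/2.
\]
Proposition~\ref{prop:second} and \eqref{eq:stab} now give $\frac12c_0^2\dist(y_A,AS)^2\le\int g\,\rmd\nu\le M\eps$. In normalized coordinates,
\begin{equation}\label{eq:track}
\dist(-1+b_A/A,\ S)\lesssim A^{-(\beta+1)/2}.
\end{equation}

Let $A$ range over $[A_0,2A_0]$ with $A_0$ large. Since $b_A$ is continuous and tends to $b$, the point $-1+b_A/A$ sweeps an interval of length at least $b/(3A_0)$. By \eqref{eq:track}, a constellation that is good for all these amplitudes has a point within $O(A_0^{-(\beta+1)/2})$ of every point of that interval. Hence, for every $\bx$,
\[
\sup_{A_0\le A\le2A_0}N_{A^{-\beta}}(A;\bx)\ge cA_0^{(\beta-1)/2},
\]
with $c$ independent of $\bx$. This completes the proof of Theorem~\ref{thm:univ}.

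\section{Conclusions}\label{sec:concl}
At a known large amplitude and for admissible gaps, we found the exact first-order cost of nesting for two gaps and for an interval of gaps. In both cases it is decided by a covering problem. The same is true across amplitudes for gaps $A^{-\beta}$ with $\beta\le3$. For $\beta>3$, following a single mass point near the boundary costs more than the whole interior.

Three questions are left open. We do not know the full trade-off region for three or more prescribed gaps. Our constructions do not reach gaps with $\log(1/\eps)$ of order $A^{2/3}$, where the boundary layer fills a fixed fraction of the interval. Finally, \eqref{eq:univ2} determines the order of growth but not the constant.

\appendices
\section{Proof of Proposition~\ref{prop:second}}\label{app}
We use the translated objects of Proposition~\ref{prop:known}, Property 4), and put $b=a_1$. The function $g_\infty$ is real analytic and nonconstant, so we can fix $T\in(a_1,a_2)$ with $g_\infty(T)>0$. Counting zeros through the Gaussian kernel is the method of \cite{DYPS}. Here the count has to be localized, because the total number of mass points diverges.

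\subsection{A Zero Count on the Half-Line}
Let $\sfS(u)$ be the number of sign changes of $u$ on $\mathbb R$. We use two classical facts. First, Gaussian convolution does not increase $\sfS$ for continuous functions of polynomial growth \cite{Karlin}. The second is Sturm's theorem \cite{Angenent}: if a smooth solution of the heat equation does not vanish at the two ends of a compact interval during some period of time, then its number of sign changes in that interval does not increase during that period.

\begin{lem}\label{lem:short}
Let $\sigma$ be a positive measure with locally finite support and $\un\sigma<\infty$, and let $h>0$. Let $J$ be a closed interval or half-line that contains $k<\infty$ atoms, none of them an endpoint. For all small $s>0$, the function $\varphi_s*\sigma-h$ has exactly $2k$ zeros in $J$, and they are simple.
\end{lem}
\begin{proof}
Away from the atoms, $\varphi_s*\sigma\to0$ uniformly as $s\downarrow0$. Near an atom $x_i$ of mass $p_i$, it equals $p_i\varphi_s(x-x_i)$ plus a term that tends to zero in $C^1$. So there is a zero on each side of $x_i$. At any such zero, $p_i\varphi_s(x-x_i)=h+o(1)$, which forces $|x-x_i|\ge\sqrt s$. The derivative there is $(x_i-x)(h+o(1))/s+o(1)$ and has the sign of $x_i-x$. Hence each side has exactly one zero, and it is simple.
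\end{proof}

\begin{lem}\label{lem:four}
The number $z$ of zeros of $g_\infty$ in $[0,T]$, counted with multiplicity, is at most four.
\end{lem}
\begin{proof}
For large $A$, the function $g_A$ is positive on a fixed neighborhood of $T$, which therefore contains no atom of $\mu_A$. By symmetry, every statement about $T$ also holds at $2A-T$. Let $k_A$ be the number of atoms in $J_A=[T,2A-T]$. The zeros of $g_A$ are isolated, so there is $\eta_A\in(0,1/A)$ such that $g_A-\eta_A$ has at least $2k_A$ sign changes in $J_A$. Consider the two solutions of the heat equation
\[
u_s:=\varphi_s*\mu_A-\rme^{\eta_A},\qquad w_s:=\varphi_s*\log f_A-\eta_A.
\]
The functions $u_1$ and $w_0=\log f_A-\eta_A$ have the same sign. Thus, for $0<\delta<1$,
\begin{equation}\label{eq:vd}
\sfS(w_{1-\delta})\le\sfS(w_0)=\sfS(u_1)\le\sfS(u_\delta).
\end{equation}
We take $\delta$ small and independent of $A$, and then take $A$ large.

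\emph{Upper bound.} Since $\un{\mu_A}\lesssim1$ and the atoms stay away from $T$, the function $u_s$ is negative at $T$ and on $(-\infty,-1]$ for $0<s\le\delta$. By Lemma~\ref{lem:short}, $u_s$ has $2k_A$ sign changes in $J_A$ for some $s\le\delta$ that depends on $A$. By Sturm's theorem, $u_\delta$ has at most $2k_A$ sign changes there.

Lemma~\ref{lem:short} also shows that $\varphi_\delta*\mu_\infty-1$ has exactly four zeros in $(-\infty,T]$, all simple. Since $u_\delta$ converges to this function in $C^1[-1,T]$, it has at most four zeros in $(-\infty,T]$. By symmetry,
\begin{equation}\label{eq:up}
\sfS(u_\delta)\le2k_A+8.
\end{equation}

\emph{Lower bound.} By \eqref{eq:fbounds}, $|\log f_A(y)|\lesssim1+y^2$. Dominated convergence shows that $w_s\to\varphi_s*\log f_\infty$ locally uniformly in space and uniformly for $s\in[1/2,1]$. In particular, $w_s(T)>0$ for $1-\delta\le s\le1$. Since $w_1=g_A-\eta_A$, Sturm's theorem shows that $w_{1-\delta}$ has at least $2k_A$ sign changes in $J_A$.

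Suppose that $g_\infty$ has a zero of order $p$ at $x_0$. Taylor's theorem and the heat equation give
\[
\delta^{-p/2}\,(\varphi_{1-\delta}*\log f_\infty)(x_0+\sqrt\delta\,x)\ \longrightarrow\ \frac{g_\infty^{(p)}(x_0)}{p!}\,\mathrm{He}_p(x)\qquad\text{as }\delta\downarrow0,
\]
where the Hermite polynomial $\mathrm{He}_p$ has $p$ simple real zeros. For small $\delta$, the function $\varphi_{1-\delta}*\log f_\infty$ therefore has at least $z$ sign changes in $(-\infty,T)$. For large $A$, so does $w_{1-\delta}$. By symmetry,
\begin{equation}\label{eq:low}
\sfS(w_{1-\delta})\ge2k_A+2z.
\end{equation}
The term $2k_A$ cancels when \eqref{eq:vd}, \eqref{eq:up} and \eqref{eq:low} are combined, which leaves $z\le4$.
\end{proof}

\subsection{Completion of the Proof}
The zero of $g_\infty$ at $0$ is simple. Its zeros in $(0,T)$ have even order, and $b$ is one of them. By Lemma~\ref{lem:four}, $b$ is the only zero in $(0,T]$, and $g_\infty''(b)>0$.

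Since $g_A\to g_\infty$ in $C^2[0,T]$, there is a small $r>0$ such that, for large $A$,
\[
g_A'>0\ \text{ on }[0,r],\qquad g_A>0\ \text{ on }[r,b-r],\qquad g_A''\ge\tfrac12g_\infty''(b)\ \text{ on }[b-2r,b+2r].
\]
As $g_A(0)=0$, the measure $\mu_A$ has no atom in $(0,b-r]$. By strict convexity, it has at most one in $[b-2r,b+2r]$. By vague convergence, it has mass at least $\frac12\mu_\infty(\{b\})$ in $(b-r,b+r)$. This mass is therefore carried by the single atom $b_A$. Since $r$ can be taken arbitrarily small, $b_A\to b$. The quadratic bound follows from $g_A(b_A)=g_A'(b_A)=0$ and the lower bound on $g_A''$.

Finally, mutual information is jointly continuous in $A$ and in the law of $X/A$, and its maximizer is unique. Hence $A\mapsto\mu_A$ is weakly continuous. If $A'\to A$ with $A$ large, every limit point of $b_{A'}$ lies in $[b-r,b+r]$ and has $\mu_A$-mass at least $\frac12\mu_\infty(\{b\})$. It must equal $b_A$, so $b_A$ is continuous. \hfill$\square$

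\begin{thebibliography}{99}

\bibitem{Smith}
J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inform. Control}, vol.~18, no.~3, pp.~203--219, 1971.

\bibitem{BD}
L.~Barletta and A.~Dytso, ``Support size of $\varepsilon$-capacity-achieving inputs for the amplitude-constrained AWGN channel,'' arXiv:2604.14915, 2026.

\bibitem{DYPS}
A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, pp.~2006--2022, 2020.

\bibitem{WBD}
H.~Wang, L.~Barletta, and A.~Dytso, ``An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel,'' arXiv:2512.22691, 2025.

\bibitem{FBD}
I~M. T.~H. Firdaus, L.~Barletta, and A.~Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.

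\bibitem{Li}
Li, ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.

\bibitem{FZGW}
L.~Fan, J.~Zou, J.~Gao, and J.~Wang, ``Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel,'' arXiv:2612.08808, 2026.

\bibitem{AM}
M.~C. Abbott and B.~B. Machta, ``A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit,'' \emph{J. Stat. Phys.}, vol.~176, no.~1, pp.~214--227, 2019.

\bibitem{MWY}
Y.~Ma, Y.~Wu, and P.~Yang, ``On the best approximation by finite Gaussian mixtures,'' arXiv:2404.08913, 2024.

\bibitem{Zhang}
Z.~Zhang, ``Discrete noninformative priors,'' Ph.D. dissertation, Yale University, 1994.

\bibitem{LXX}
G.~Liu, G.~Xu, and G.~Xu, ``When does one shaped grid suffice? Rate guarantees for peak-constrained Gaussian channels,'' arXiv:2612.17954, 2026.

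\bibitem{EC}
W.~H.~R. Equitz and T.~M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~2, pp.~269--275, 1991.

\bibitem{Patterson}
T.~N.~L. Patterson, ``The optimum addition of points to quadrature formulae,'' \emph{Math. Comp.}, vol.~22, pp.~847--856, 1968.

\bibitem{Owen}
A.~B. Owen, ``A constraint on extensible quadrature rules,'' arXiv:1404.5363, 2014.

\bibitem{dBE}
N.~G. de~Bruijn and P.~Erd\H{o}s, ``Sequences of points on a circle,'' \emph{Indag. Math.}, vol.~11, pp.~46--49, 1949.

\bibitem{Topsoe}
F.~Tops{\o}e, ``An information theoretical identity and a problem involving capacity,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, pp.~291--292, 1967.

\bibitem{Logan}
B.~F. Logan, ``Extremal problems for positive-definite bandlimited functions, I and II,'' \emph{SIAM J. Math. Anal.}, vol.~14, no.~2, pp.~249--257, 1983.

\bibitem{Karlin}
S.~Karlin, \emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.

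\bibitem{Angenent}
S.~Angenent, ``The zero set of a solution of a parabolic equation,'' \emph{J. Reine Angew. Math.}, vol.~390, pp.~79--96, 1988.

\end{thebibliography}

\end{document}
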